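\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cX}{\mathcal X}
\newcommand{\cP}{\mathcal P}
\newcommand{\cN}{\mathcal N}
\newcommand{\cA}{\mathcal A}
\newcommand{\cG}{\mathcal G}
\newcommand{\CI}{\mathsf C}
\newcommand{\rad}{\operatorname{rad}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\normalfont Online Confidence Intervals of Offline Width\\
for Kernel Regression in Random Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

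\begin{document}
\maketitle

\begin{abstract}
Under adaptive sampling, the Gaussian process confidence interval for an
element of a reproducing kernel Hilbert space (RKHS) must in the worst case be
widened by the square root of the information gain. \citet{hu2026tight} proved
this and asked whether a data-driven interval can avoid the inflation on
favorable designs without giving up coverage. We show that it can, and that it
must use the order of the observations to do so. For every kernel, we construct
one interval that has finite-sample coverage under every online design and has
the offline width, up to a constant, under every exchangeable design. The bound
contains no information gain, no logarithm of the sample size, and no condition
on the design distribution. Its noise term can be brought arbitrarily close to
the offline one. Conversely, every valid interval that ignores the order can be
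forced to have polynomially larger width on i.i.d.\ data, and so can every valid
interval once the design distribution is allowed a single change. For the sum
of a linear kernel and an arbitrary kernel, we determine both costs up to a
factor $\log n$: they equal the worst-case cost over all online designs.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Kernel regression is often applied to logged data whose collection rule is
unknown to the analyst. The data take the form
\begin{equation}
\label{eq:model}
y_i=f(x_i)+\epsilon_i,\quad i=1,\ldots,n,\qquad \|f\|_{\cH_k}\le B,
\end{equation}
with $R$-sub-Gaussian noise, and the goal is a confidence interval for $f(x_0)$
at a given point $x_0$. Let $\mu_n$ and $\sigma_n$ be the Gaussian process (GP)
posterior mean and standard deviation with regularization parameter $\lambda$.
If the design is independent of the noise, then
$\mu_n(x_0)\pm\rho_{\mathrm{off}}\,\sigma_n(x_0)$ has coverage $1-\delta$ with
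the \emph{offline width} \citep{vakili2021optimal}
\[
\rho_{\mathrm{off}}=B+\frac R\lambda\sqrt{2\log\frac2\delta}.
\]
If each $x_i$ may depend on earlier responses, the standard width has an
additional term $(R/\lambda)\sqrt{\gamma_n}$. Here $\gamma_n$ is the maximal
information gain, which is polynomial in $n$ for kernels of finite smoothness.

\citet{vakili2021open} asked whether this term can be removed.
\citet{lattimore2023lower} gave a negative answer in continuous time, and
\citet{hu2026tight} did so in discrete time, for the sum of a linear and a
Sobolev kernel. These are worst-case statements. They leave open whether an
analyst who cannot rule out adaptivity must also pay for it on ordinary data.
\citet{hu2026tight} close their paper by asking for widths that adapt to the
realized design, and suggest wild refitting and related resampling methods as
candidates. Call an interval \emph{honest} if it has coverage $1-\delta$ under
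every online design. The question is then the following.

\begin{center}
\emph{Can an honest interval be as short as the offline interval when the design
turns out to be benign, and which features of the data must it use?}
\end{center}

We answer this question with an upper bound and a lower bound.

The upper bound concerns exchangeable designs. These include i.i.d.\ samples
from an unknown distribution and arbitrary sets of points presented in random
order. For every kernel with $k(x,x)\le\bar k$ and every $p\in(0,1/8]$, we
construct an honest interval $\CI$ whose half-length satisfies, under every
exchangeable design and for every $n$,
\begin{equation}
\label{eq:main}
\EE\left[\frac{\rad(\CI)}{\sigma_n(x_0)}\right]
\le(1+10p)\left(B\max\Big\{1,\frac{12\sqrt{\bar k}}{p^2\lambda}\Big\}
+\frac R\lambda\sqrt{2\log\frac2\delta}\right).
\end{equation}
For fixed $\lambda$, this is a constant multiple of $\rho_{\mathrm{off}}$. If
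$\lambda\to\infty$, however slowly, a suitable choice of $p$ makes it
$(1+o(1))\rho_{\mathrm{off}}$. On such designs, protection against all forms of
adaptive sampling is therefore nearly free.

Our interval treats early and late observations differently, and the lower bound
shows that this is necessary. For the kernel of \citet{hu2026tight} with
smoothness $s$, the optimal widths of honest intervals are as follows. The
polynomial entries are sharp up to a factor $\log n$.
\begin{center}
\begin{tabular}{lcc}
\hline
Designs on which the width is measured & Any interval & Order-invariant interval\\
\hline
i.i.d., or exchangeable & $O(1)$ & $n^{1/(4s+2)}$\\
i.i.d.\ with one change of distribution & $n^{1/(4s+2)}$ & $n^{1/(4s+2)}$\\
all online designs & $n^{1/(4s+2)}$ & $n^{1/(4s+2)}$\\
\hline
\end{tabular}
\end{center}
The last column covers every interval computed from the Gaussian likelihood or
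the GP posterior. It also covers the wild bootstrap and wild refitting with
i.i.d.\ multipliers and a symmetric fitting method. Once calibrated for honesty,
these methods gain at most a logarithmic factor from the promise that the data
are i.i.d. The same characterization holds when the Sobolev kernel is replaced by
an arbitrary kernel. We also prove polynomial separations for the linear kernel
and for Mat\'ern kernels with $d\ge2$ and $\nu>1$.

\paragraph{Notation:}
Let $[n]=\{1,\ldots,n\}$ and $k_x=k(\cdot,x)$. Inner products and norms without
subscripts are those of the Hilbert space at hand. The identity is $I$, and
$\psi\otimes\psi$ is the operator $v\mapsto\ip\psi v\psi$. For a positive
operator $A$, put $\|v\|_A^2=\ip v{Av}$. The symbol $\preceq$ denotes the
semidefinite order. The $L^2$ norm of a random variable $X$ is
$(\EE X^2)^{1/2}$, and $\rad(\CI)$ is half the length of an interval $\CI$.

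\section{Literature Review}
\label{sec:related-work}

\paragraph{Worst-case online widths.}
The $\sqrt{\gamma_n}$ width comes from self-normalized concentration
\citep{abbasi2013thesis,chowdhury2017kernelized,durand2018streaming}. It can be
reduced by tuning the regularization
\citep{whitehouse2023sublinear,flynn2024tighter}, and the upper bound behind the
polynomial entries of our table is this known device. It also explains why those
entries are below the rate $n^{1/(4s)}$ of \citet{hu2026tight}, who fix the
center $\mu_n$. The lower bounds of \citet{khamaru2021near},
\citet{lattimore2023lower}, and \citet{hu2026tight} measure the error on an
adaptive design. Ours measure the length of an honest interval on a design that
is independent of the noise. The use of an additive kernel with one linear
coordinate is taken from the last two papers.

\paragraph{Predictable weights and online debiasing.}
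The closest predecessor of our construction is the decorrelation method of
\citet{deshpande2018accurate}, from which we take the principle of weighting
each response using only the design points seen so far. Their variance bound is
governed by the smallest eigenvalue of the design, and their coverage is
asymptotic. \citet{khamaru2021near} obtain asymptotic intervals in fixed
dimension that are optimal up to logarithmic factors. Other results restrict the
adaptivity, to a few coordinates \citep{lin2023statistical}, to finitely many
lags \citep{mikusheva2023linear}, or to stable designs
\citep{lai1982least,shen2026efficient}. In Theorem~\ref{thm:upper}, coverage
requires no such restriction, and exchangeability is used only to bound the
length. We know of no earlier honest interval that attains the offline width on
i.i.d.\ designs for general kernels.

\paragraph{Resampling and adaptive intervals.}
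Wild refitting \citep{wainwright2025wild} and its variants
\citep{hu2026interleaved} bound the prediction error of black-box methods.
Theorem~\ref{thm:lower} limits their use for pointwise inference under adaptive
sampling. Requiring coverage on a large model while measuring length on a
submodel is the classical formulation of adaptation, and the last step of our
lower bound is the usual total variation argument \citep{low1997nonparametric}.
Here the submodel restricts the design instead of the function.

\paragraph{Related techniques.}
Correcting a residual repeatedly with fresh batches is the golfing scheme of
\citet{gross2011recovering}. Learning a dual solution from a short prefix is
familiar from online allocation in random order \citep{devanur2009adwords}. Our
subsampling lemma uses a leave-one-out computation in the spirit of
\citet{mourtada2022elementary}. Bounding the information gain by splitting the
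kernel into a low-rank part and a small remainder is standard; see
\citet{janz2026maximum}.

\section{Preliminaries}
\label{sec:setup}

This section fixes the model and the design classes, recalls the known online
bound, and defines the optimal data-driven width.

\paragraph{Observation model and designs.}
Throughout, $k$ is a continuous positive semidefinite kernel on a compact set
$\cX\subset\RR^d$, with $k(x,x)\le\bar k$ and RKHS $\cH_k$. The test point
$x_0\in\cX$ is fixed and satisfies $k(x_0,x_0)>0$.

\begin{assumption}
\label{ass:model}
The observations follow \eqref{eq:model}. The $\epsilon_i$ are i.i.d., with
$\EE e^{t\epsilon_i}\le e^{t^2R^2/2}$ for all $t\in\RR$. For some filtration
$(\mathcal F_i)$, the point $x_i$ is $\mathcal F_{i-1}$-measurable, while
$\epsilon_i$ is $\mathcal F_i$-measurable and independent of
$\mathcal F_{i-1}$.
\end{assumption}

An \emph{instance} is a function $f$ together with a joint law of the design and
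the noise. Let $\cP_{\mathrm{on}}$ be the set of instances that satisfy
Assumption~\ref{ass:model}. This is the class studied by \citet{hu2026tight}.

\begin{definition}
\label{def:classes}
An instance in $\cP_{\mathrm{on}}$ belongs to
\begin{enumerate}
\item[(i)] $\cP_{\mathrm{ex}}$ if the law of $(x_1,\ldots,x_n)$ is invariant
under permutations;
\item[(ii)] $\cP_{\mathrm{iid}}$ if the $x_i$ are i.i.d.\ and the design is
independent of the noise;
\item[(iii)] $\cP_{\mathrm{two}}$ if the $x_i$ are independent, the design is
independent of the noise, and, for some deterministic $N$, the points with
$i\le N$ share one law and those with $i>N$ share another.
\end{enumerate}
\end{definition}

An exchangeable design is allowed to depend on the noise.

\paragraph{Posterior variance and the existing bound.}
We will vary the ridge penalty $\Lambda>0$. With $K_n=[k(x_i,x_j)]_{i,j}$,
$k_n=(k(x_0,x_i))_i$, and $y=(y_i)_i$, put
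\[
\mu_{n,\Lambda}=k_n^\top(\Lambda I+K_n)^{-1}y,\qquad
\sigma_{n,\Lambda}^2=k(x_0,x_0)-k_n^\top(\Lambda I+K_n)^{-1}k_n,
\]
and let $\gamma_n(\Lambda)=\max_{x_1,\ldots,x_n}\log\det(I+K_n/\Lambda)$. The
choice $\Lambda=\lambda^2$ gives $\mu_n(x_0)$, $\sigma_n^2(x_0)$, and
$\gamma_n$. For $A\subseteq[n]$, let
$S_A=\Lambda^{-1}\sum_{i\in A}k_{x_i}\otimes k_{x_i}$. The Woodbury identity and
completion of the square give
\begin{equation}
\label{eq:variational}
\sigma_{n,\Lambda}^2=\ip{k_{x_0}}{(I+S_{[n]})^{-1}k_{x_0}}
=\min_{w\in\RR^n}\Big\{\Big\|k_{x_0}-\sum_iw_ik_{x_i}\Big\|^2
+\Lambda\sum_iw_i^2\Big\}.
\end{equation}
In particular,
\begin{equation}
\label{eq:rescale}
0<\sigma_{n,\Lambda}\le\frac{\sqrt\Lambda}{\lambda}\,\sigma_n(x_0)
\qquad\text{for }\Lambda\ge\lambda^2.
\end{equation}

\begin{theorem}[\citealp{abbasi2013thesis,durand2018streaming}]
\label{thm:known}
Fix $\Lambda>0$ and $\delta\in(0,1)$. Under Assumption~\ref{ass:model}, with
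probability at least $1-\delta$,
\[
|f(x_0)-\mu_{n,\Lambda}|\le
\Big(B+\frac R{\sqrt\Lambda}\sqrt{\gamma_n(\Lambda)+2\log(1/\delta)}\Big)
\sigma_{n,\Lambda}.
\]
\end{theorem}

The function $\gamma_n(\cdot)$ is positive, continuous, and nonincreasing. Hence
there is a unique $\Lambda_n$ with $B^2\Lambda_n=R^2\gamma_n(\Lambda_n)$. We call
$\gamma_n^\star:=\gamma_n(\Lambda_n)$ the \emph{critical information gain},
after a similar quantity in \citet{du2021bilinear}. Take
$\Lambda=\max\{\lambda^2,\Lambda_n\}$ in Theorem~\ref{thm:known}. By
\eqref{eq:rescale}, the resulting interval satisfies, on every design,
\begin{equation}
\label{eq:tuned}
\frac{\rad(\CI)}{\sigma_n(x_0)}\le
B+\frac R\lambda\Big(2\sqrt{\gamma_n^\star}+\sqrt{2\log(1/\delta)}\Big).
\end{equation}

\paragraph{The optimal data-driven width.}
An \emph{interval} is a measurable rule that maps the data $(x_i,y_i)_{i\le n}$
and an independent random seed to a closed interval $\CI$. It may depend on
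$k,x_0,n,B,R,\lambda,\delta$, but it is not told the design rule. It is
\emph{honest} if $\PP(f(x_0)\in\CI)\ge1-\delta$ for every instance in
$\cP_{\mathrm{on}}$. It is \emph{order-invariant} if the law of $\CI$ given the
data does not change when the pairs $(x_i,y_i)$ are permuted. For
$\cP\subseteq\cP_{\mathrm{on}}$, define
\[
\rho_n^{\mathrm{hon}}(\cP)=\inf_{\CI\text{ honest}}\ \sup_{\cP}\
\EE\left[\frac{\rad(\CI)}{\sigma_n(x_0)}\right],
\]
and define $\rho_n^{\mathrm{inv}}(\cP)$ by restricting the infimum to honest
order-invariant intervals.

\section{The Optimal Data-Driven Confidence Width}
\label{sec:thms}

We first describe the interval and state its guarantee. We then give the lower
bounds and combine the two into the characterization announced in
Section~\ref{sec:introduction}.

\paragraph{The blocks.}
Fix $p\in(0,1/8]$ and set
\begin{equation}
\label{eq:parameters}
q=1-2p,\qquad \Lambda=\max\{\lambda^2,\ 128\,\bar k/p^4\}.
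\end{equation}
Independently of the data, draw $n$ i.i.d.\ labels that equal $2m$ with
probability $p^{m+1}$ and $2m+1$ with probability $qp^m$, for $m=0,1,\ldots$.
Give the $i$-th smallest label to round $i$. The rounds with label $2m$ form the
\emph{pilot block} $P_m$, and those with label $2m+1$ form the \emph{working
block} $W_m$. Thus $P_0,W_0,P_1,W_1,\ldots$ are consecutive stretches of time,
and all but finitely many are empty.

\paragraph{The weights.}
Start from $r_0=k_{x_0}$. For $m\ge0$, set $w_i=0$ on $P_m$ and
\begin{equation}
\label{eq:recursion}
v_m=\Big(I+\frac1pS_{P_m}\Big)^{-1}r_m,\qquad
w_i=\frac{v_m(x_i)}{q\Lambda}\quad(i\in W_m),\qquad
r_{m+1}=r_m-v_m-\sum_{i\in W_m}w_ik_{x_i}.
\end{equation}
The pilot block predicts the ridge weights for the target $r_m$, and the working
block applies them. The mismatch between the two blocks becomes the next target.
At the first level with no rounds left, $v_m=r_m$ and $r_{m+1}=0$, so the
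recursion terminates. Each level requires one kernel ridge solve on its pilot
block.

\paragraph{The interval.}
Define
\[
\varsigma^2=\Big\|k_{x_0}-\sum_iw_ik_{x_i}\Big\|^2+\Lambda\sum_iw_i^2,
\qquad \hat\sigma^2=v_0(x_0),\qquad
\tau=\frac{\hat\sigma^2+\varsigma^2}{2\hat\sigma}.
\]
Here $\hat\sigma>0$ is the first pilot block's forecast of $\sigma_{n,\Lambda}$.
We report
\begin{equation}
\label{eq:interval}
\CI=\sum_{i=1}^nw_iy_i\ \pm\
\Big(B+\frac R{\sqrt\Lambda}\sqrt{2\log\frac2\delta}\Big)\,\tau .
\end{equation}

\begin{theorem}[Offline width in random order]
\label{thm:upper}
For every kernel $k$, every $n\ge1$, and every $\delta\in(0,1)$, the interval
\eqref{eq:interval} is honest. For every instance in $\cP_{\mathrm{ex}}$,
\[
\EE\big[\tau/\sigma_{n,\Lambda}\big]\le1+10p,
\]
and consequently \eqref{eq:main} holds. In particular, if
$\lambda^2\ge128\,\bar k/p^4$, the expected width is at most
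$(1+10p)\rho_{\mathrm{off}}$.
\end{theorem}

The proof is in Appendix~\ref{app:upper}. Its main step shows that each level
shrinks the target by a factor $p$, when the target is measured by its posterior
standard deviation given the rounds that remain. The blocks need not approximate
one another in operator norm, and this is why no $\log n$ appears.

Union bounds give two extensions. Intersecting \eqref{eq:interval} with the
interval in \eqref{eq:tuned}, each at level $\delta/2$, retains both length
guarantees. Simultaneous coverage at $M$ test points replaces $\log(2/\delta)$
by $\log(2M/\delta)$, as it does offline.

\paragraph{The lower bounds.}
Let $k^\circ$ be any continuous positive semidefinite kernel on a compact set
$\mathcal B$, with $k^\circ(b,b)\le1$, and let $b_0\in\mathcal B$. On
$\cX=[-1,1]\times\mathcal B$, consider
\begin{equation}
\label{eq:additive}
k\big((a,b),(a',b')\big)=aa'+k^\circ(b,b'),\qquad x_0=(1,b_0).
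\end{equation}
This is the partially linear model with treatment $a$ and covariate $b$.

\begin{theorem}[The cost of ignoring or disturbing the order]
\label{thm:lower}
There are universal constants $c,C>0$ and an integer $n_0=n_0(B/R)$ with the
following property. For the kernel \eqref{eq:additive}, let $n\ge n_0$,
$\gamma_n^\star\ge C\log n$, and $\delta\in(0,1/4]$, and put
\[
\underline\rho=c\,\frac R\lambda\,\frac{\sqrt{\gamma_n^\star}}{\log n}.
\]
\begin{enumerate}
\item[(i)] For every honest interval, some instance in $\cP_{\mathrm{two}}$
satisfies $\PP(\rad(\CI)\ge\underline\rho\,\sigma_n(x_0))\ge1/3$.
\item[(ii)] For every honest order-invariant interval, some instance in
$\cP_{\mathrm{iid}}$ satisfies the same inequality.
\end{enumerate}
These instances have $\cN(0,R^2)$ noise, and coverage is needed only for this
noise law.
\end{theorem}

The proof, in Appendix~\ref{app:lower}, constructs adaptivity that cannot be
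detected. A first phase samples pairs of covariate values without treatment. A
second phase treats one value from each pair. The choice is tilted toward values
at which the first phase underestimated $f$, by just enough to cancel a negative
treatment effect. Under a Gaussian prior, these estimation errors are independent
of the first-phase data. The data therefore look like those of a randomized
experiment with no effect.

The same mechanism applies to two standard kernels.

\begin{theorem}[Linear and Mat\'ern kernels]
\label{thm:standard}
Let $\delta\in(0,1/4]$. Conclusions (i) and (ii) of Theorem~\ref{thm:lower} also
hold in the following cases.
\begin{enumerate}
\item[(a)] The kernel is $x^\top x'$ on the unit ball of $\RR^d$, $x_0=e_1/2$,
$d\ge C$, $n\ge d^2\max\{1,64R^2/B^2\}$, and
$\underline\rho=c(R/\lambda)\sqrt{d/\log d}$, where $c,C>0$ are universal.
\item[(b)] The kernel is Mat\'ern-$\nu$ on $[0,1]^d$ with $d\ge2$ and $\nu>1$,
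the point $x_0$ is interior, $n$ is sufficiently large, and
$\underline\rho=n^{\vartheta}$ for any fixed
\[
\vartheta<\Big(4+\frac{2\nu}{\min\{1,\nu-1\}}+\frac{4\nu}{d-1}\Big)^{-1}.
\]
\end{enumerate}
\end{theorem}

Theorems~\ref{thm:upper} and~\ref{thm:lower}, together with \eqref{eq:tuned},
give the characterization.

\begin{corollary}[Optimal data-driven widths]
\label{cor:main}
Under the hypotheses of Theorem~\ref{thm:lower},
$\rho_n^{\mathrm{hon}}(\cP_{\mathrm{ex}})$ is bounded by a quantity that depends
on neither $n$ nor $k^\circ$. In contrast, each
\[
\rho\in\big\{\rho_n^{\mathrm{inv}}(\cP_{\mathrm{iid}}),\
\rho_n^{\mathrm{hon}}(\cP_{\mathrm{two}}),\
\rho_n^{\mathrm{hon}}(\cP_{\mathrm{on}}),\
\rho_n^{\mathrm{inv}}(\cP_{\mathrm{on}})\big\}
\]
satisfies
\[
\frac c3\,\frac R\lambda\,\frac{\sqrt{\gamma_n^\star}}{\log n}
\ \le\ \rho\ \le\
B+\frac R\lambda\Big(2\sqrt{\gamma_n^\star}+\sqrt{2\log(1/\delta)}\Big).
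\]
For the periodic Sobolev kernel
$k^\circ(b,b')=\zeta(2s)^{-1}\sum_{l\ge1}l^{-2s}\cos(l(b-b'))$ on $[0,2\pi]$,
with $s>1/2$ and $B,R$ fixed, we have $\gamma_n^\star\asymp n^{1/(2s+1)}$.
\end{corollary}

\section{Discussion}
\label{sec:discussion}

The information gain need not be paid merely because adaptivity cannot be ruled
out. For any kernel and any set of design points, a random order allows an honest
interval of offline width. Yet the set itself cannot certify this. The two hard
designs in Theorem~\ref{thm:lower} are built from the same points, once sorted
into two phases and once shuffled. Sorted, they force every honest interval to be
wide. Shuffled, they make \eqref{eq:interval} short. The Gaussian likelihood is
the same in both cases, so the order carries information that matters for honest
inference although it does not enter the likelihood. A resampling method that is
to adapt must use this information.

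Several questions remain. Our length guarantee does not cover the designs
produced by bandit algorithms, and we claim no new regret bound. By
Theorem~\ref{thm:lower}(i), any extension to such designs must restrict how the
design drifts. The interval is for a fixed $n$, and we have not optimized the
constant in \eqref{eq:parameters}, on which coverage does not depend. We also do
not determine the logarithmic factor in Corollary~\ref{cor:main}, and we do not
claim that the exponent in Theorem~\ref{thm:standard}(b) is sharp.

\appendix
\clearpage

\section{Useful Mathematical Tools}
\label{app:tools}

The proofs use the following standard facts.

\begin{lemma}[Chernoff bound]
\label{lem:chernoff}
A binomial variable with mean $m$ lies in $[m/2,2m]$ with probability at least
$1-2e^{-m/8}$.
\end{lemma}

\begin{lemma}[Rank-one updates and determinants]
\label{lem:matrix}
For a bounded self-adjoint operator $A\succeq I$ and vectors $\psi,r$,
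\[
\ip\psi{(A+\psi\otimes\psi)^{-1}r}
=\frac{\ip\psi{A^{-1}r}}{1+\ip\psi{A^{-1}\psi}}.
\]
For positive semidefinite matrices $X$ and $Y$,
$\log\det(I+X+Y)\le\log\det(I+X)+\tr Y$.
\end{lemma}

\begin{lemma}[Mat\'ern kernels; \citealp{wendland2004scattered}, Chapter 10]
\label{lem:matern}
The Mat\'ern-$\nu$ kernel equals
$\int e^{\mathrm i\xi^\top(x-x')}F(\xi)\,d\xi$ with
$F(\xi)\asymp(1+\|\xi\|^2)^{-\nu-d/2}$. Its RKHS on $\RR^d$ is
$H^{\nu+d/2}(\RR^d)$, with an equivalent norm. Restriction to $\cX$ maps this
RKHS into $\cH_k$ without increasing norms.
\end{lemma}

\section{Proof of the Upper Bound}
\label{app:upper}

\subsection{Subsampling a ridge solution}

\begin{lemma}
\label{lem:thinning}
Let $\psi_1,\ldots,\psi_N$ be vectors in a Hilbert space with
$\|\psi_i\|^2\le\kappa$. Let $\beta_1,\ldots,\beta_N$ be independent Bernoulli
variables with mean $\pi\ge8\kappa$. Put
\[
S=\sum_i\psi_i\otimes\psi_i,\qquad
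\hat S=\frac1\pi\sum_i\beta_i\,\psi_i\otimes\psi_i.
\]
For a fixed vector $v$, let $r=(I+S)v$ and $\hat v=(I+\hat S)^{-1}r$. Then
\[
\EE\Big[\|\hat v-v\|_{I+S}^2+\|\hat v-v\|_{I+\hat S}^2\Big]
\le\frac{8\kappa}\pi\|v\|_{I+S}^2 .
\]
Moreover, $\|\hat v-v\|_{I+\hat S}=\|(S-\hat S)v\|_{(I+\hat S)^{-1}}$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:thinning}]
The last claim follows from $(I+\hat S)(\hat v-v)=(S-\hat S)v$. For the first,
expand the squares and use $(I+S)v=(I+\hat S)\hat v=r$ to get
\[
\|\hat v-v\|_{I+S}^2+\|\hat v-v\|_{I+\hat S}^2
=\ip{\hat v}{(S-\hat S)\hat v}+\ip v{(\hat S-S)v}.
\]
The last term has mean zero. The expectation to be bounded is therefore
\[
\mathcal E=\sum_i\EE\Big[\Big(1-\frac{\beta_i}\pi\Big)\ip{\psi_i}{\hat v}^2\Big].
\]
Let $\hat S^{(i)}$ and $\hat v^{(i)}$ be obtained by setting $\beta_i=0$, and let
\[
h_i=\pi^{-1}\ip{\psi_i}{(I+\hat S^{(i)})^{-1}\psi_i}\le\kappa/\pi.
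\]
These quantities are independent of $\beta_i$, and Lemma~\ref{lem:matrix} gives
$\ip{\psi_i}{\hat v}=\ip{\psi_i}{\hat v^{(i)}}/(1+\beta_ih_i)$. Averaging over
$\beta_i$, the $i$-th term of $\mathcal E$ equals
\[
(1-\pi)\,\EE\Big[\ip{\psi_i}{\hat v^{(i)}}^2\big(1-(1+h_i)^{-2}\big)\Big]
\le\frac{2\kappa}\pi(1-\pi)\,\EE\ip{\psi_i}{\hat v^{(i)}}^2
=\frac{2\kappa}\pi\,\EE\big[(1-\beta_i)\ip{\psi_i}{\hat v}^2\big].
\]
Summing over $i$ yields
\[
\mathcal E\le\frac{2\kappa}\pi\,\EE\|\hat v\|_{I+S}^2
\le\frac{4\kappa}\pi\big(\mathcal E+\|v\|_{I+S}^2\big).
\]
Since $\mathcal E$ is finite and $4\kappa/\pi\le1/2$, the bound follows.
\end{proof}

\subsection{One level of the recursion}

Put $\eta=p^{3/2}/4$, so that $\eta\le p/8$. By \eqref{eq:parameters}, the
vectors $\psi_i=k_{x_i}/\sqrt\Lambda$ have squared norm at most
$\kappa=p^4/128$, and $8\kappa/p=\eta^2$.

\begin{lemma}
\label{lem:level}
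Fix the design points, a set $T\subseteq[n]$, and $r\in\cH_k$. Place the elements
of $T$ independently into $P$, $W$, and $T'$ with probabilities $p$, $q$, and
$p$. Define
\[
v=(I+S_T)^{-1}r,\qquad \hat v=(I+S_P/p)^{-1}r,\qquad
r'=(S_P/p-S_W/q)\,\hat v,
\]
and let $\Phi=\ip r{(I+S_T)^{-1}r}$. Then
\[
\EE\|\hat v-v\|_{I+S_T}^2\le\eta^2\Phi,\qquad
\EE\|\hat v\|_{I+S_T}^2\le(1+\eta)^2\Phi,\qquad
\EE\ip{r'}{(I+S_{T'})^{-1}r'}\le p^2\Phi.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:level}]
Since $\|v\|_{I+S_T}^2=\Phi$, the first bound follows from
Lemma~\ref{lem:thinning}. The second then follows by the triangle inequality in
$L^2$.

For the third, put
\[
\tilde S=S_{T'}/p,\qquad \tilde v=(I+\tilde S)^{-1}r,\qquad
U=S_{T\setminus P},\qquad \hat U=(1-p)\tilde S.
\]
The definitions of $\hat v$ and $\tilde v$ give
$(S_P/p-\tilde S)\hat v=(I+\tilde S)(\tilde v-\hat v)$. Since $S_W=U-p\tilde S$
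and $q+p=1-p$, we also have $\tilde S-S_W/q=(\hat U-U)/q$. Hence
\[
r'=(I+\tilde S)(\tilde v-\hat v)+q^{-1}(\hat U-U)\hat v.
\]
As $\hat U\preceq\tilde S$, it follows that
\begin{equation}
\label{eq:three-terms}
\|r'\|_{(I+\tilde S)^{-1}}
\le\|\tilde v-v\|_{I+\tilde S}+\|\hat v-v\|_{I+\tilde S}
+q^{-1}\|(\hat U-U)\hat v\|_{(I+\hat U)^{-1}}.
\end{equation}
By Lemma~\ref{lem:thinning} applied to the subsample $T'$ of $T$, the first term
on the right has $L^2$ norm at most $\eta\sqrt\Phi$.

For the other two terms, condition on $P$. This fixes $\hat v$ and $U$, and the
elements of $T\setminus P$ fall into $T'$ independently with probability
$\pi=p/(1-p)\ge p$. Thus
$\EE[I+\tilde S\mid P]\preceq(I+S_T)/(1-p)$, and the second term has $L^2$ norm
at most $(1-p)^{-1/2}\eta\sqrt\Phi$. Moreover, $\hat U=S_{T'}/\pi$. Applying
Lemma~\ref{lem:thinning} to the population $T\setminus P$ and the vector
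$\hat v$ gives
\[
\EE\Big[\|(\hat U-U)\hat v\|_{(I+\hat U)^{-1}}^2\Bigm|P\Big]
\le\eta^2\|\hat v\|_{I+U}^2\le\eta^2\|\hat v\|_{I+S_T}^2.
\]
The third term therefore has $L^2$ norm at most $q^{-1}(1+\eta)\eta\sqrt\Phi$.

For $p\le1/8$, we have $1+(1-p)^{-1/2}+(1+\eta)/q\le4$. So the left side of
\eqref{eq:three-terms} has $L^2$ norm at most $4\eta\sqrt\Phi$. Finally,
$I+S_{T'}\succeq p(I+\tilde S)$, and hence
$\EE\ip{r'}{(I+S_{T'})^{-1}r'}\le16\eta^2\Phi/p=p^2\Phi$.
\end{proof}

\subsection{Proof of the upper-bound theorem}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Coverage.} Fix an instance in $\cP_{\mathrm{on}}$ and condition on the
labels. By \eqref{eq:recursion}, $w_i$ is a function of $x_1,\ldots,x_i$. The
forecast $\hat\sigma$ depends only on the points in $P_0$, which precede every
nonzero weight. Put $t=\sqrt{2\log(2/\delta)}$ and
$z=t\sqrt\Lambda/(R\hat\sigma)$. Then $zw_i$ is $\mathcal F_{i-1}$-measurable for
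every $i$, and successive conditioning gives
\[
\EE\exp\Big(\pm z\sum_iw_i\epsilon_i-\frac{z^2R^2}2\sum_iw_i^2\Big)\le1.
\]
By Markov's inequality for both signs, with probability at least $1-\delta$,
\[
\Big|\sum_iw_i\epsilon_i\Big|\le\frac{t^2}{2z}+\frac{zR^2}2\sum_iw_i^2
=\frac{Rt}{\sqrt\Lambda}\cdot
\frac{\hat\sigma^2+\Lambda\sum_iw_i^2}{2\hat\sigma}
\le\frac{Rt}{\sqrt\Lambda}\,\tau.
\]
The reproducing property gives
$|f(x_0)-\sum_iw_if(x_i)|\le B\varsigma\le B\tau$. Adding the two bounds proves
that $\CI$ is honest.

\emph{Reduction to independent labels.} The quantity $\tau$ depends only on which
design points lie in which block, and $\sigma_{n,\Lambda}$ is a symmetric function
of the design. The law of an exchangeable design is unchanged by an independent
uniform shuffle. It therefore suffices to treat $n$ fixed points presented in
uniformly random order. These points receive a uniform shuffle of the sorted
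labels, which is again an i.i.d.\ sample. From now on, we index the fixed points
by $[n]$ and regard their labels as i.i.d. Then $\sigma:=\sigma_{n,\Lambda}$ is
deterministic.

\emph{Contraction.} Let $T_m$ be the set of points with label at least $2m$, and
put
\[
\Phi_m=\ip{r_m}{(I+S_{T_m})^{-1}r_m},\qquad
c_m=q^{-1}\|v_m\|_{I+S_{T_m}}.
\]
By \eqref{eq:variational}, $\Phi_0=\sigma^2$. The blocks of levels below $m$
determine $T_m$ and $r_m$. Given these blocks, the elements of $T_m$ fall
independently into $P_m$, $W_m$, and $T_{m+1}$ with probabilities $p$, $q$, and
$p$. Also, \eqref{eq:recursion} gives $r_{m+1}=(S_{P_m}/p-S_{W_m}/q)v_m$.
Lemma~\ref{lem:level} and induction yield
\begin{equation}
\label{eq:geometric}
\EE\Phi_m\le p^{2m}\sigma^2,\qquad
(\EE c_m^2)^{1/2}\le\frac{1+\eta}q\,p^m\sigma.
\end{equation}

\emph{The cost of the weights.} Telescoping \eqref{eq:recursion} gives
$k_{x_0}-\sum_iw_ik_{x_i}=\sum_mv_m$. At level $m$,
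\[
\|v_m\|^2+\Lambda\sum_{i\in W_m}w_i^2
=\|v_m\|^2+q^{-2}\ip{v_m}{S_{W_m}v_m}\le c_m^2.
\]
The triangle inequality in $\cH_k\oplus\RR^n$ now gives
$\varsigma\le\sum_mc_m$, while \eqref{eq:variational} gives
$\varsigma\ge\sigma$. Let
\[
v=(I+S_{[n]})^{-1}k_{x_0},\qquad X=\|v_0-v\|_{I+S_{[n]}}.
\]
Then $\EE X^2\le\eta^2\sigma^2$ by Lemma~\ref{lem:level}, and
$c_0\le(\sigma+X)/q$. Therefore
\[
0\le\varsigma-\sigma\le(q^{-1}-1)\sigma+q^{-1}X+\sum_{m\ge1}c_m.
\]
Using \eqref{eq:geometric}, $q(1-p)\ge1-3p\ge5/8$, and $\eta\le p/8$, we obtain
\begin{equation}
\label{eq:cost}
\big(\EE(\varsigma-\sigma)^2\big)^{1/2}
\le\Big(\frac{1+\eta}{q(1-p)}-1\Big)\sigma
\le\frac{3p+\eta}{1-3p}\,\sigma\le5p\,\sigma.
\end{equation}

\emph{The forecast.} By the Cauchy--Schwarz inequality,
$|\hat\sigma^2-\sigma^2|=|\ip{k_{x_0}}{v_0-v}|\le\sigma X$, so
$|\hat\sigma-\sigma|\le X$. Since $I+S_{P_0}/p\preceq(I+S_{[n]})/p$, we also have
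$\hat\sigma\ge\sqrt p\,\sigma$. Now
$\tau=\varsigma+(\varsigma-\hat\sigma)^2/(2\hat\sigma)$, and \eqref{eq:cost}
gives
\[
\frac{\EE\tau}\sigma\le1+5p+\frac{(5p+\eta)^2}{2\sqrt p}
\le1+5p+14p^{3/2}\le1+10p.
\]
Combining this with \eqref{eq:rescale} and \eqref{eq:interval} yields
\[
\EE\left[\frac{\rad(\CI)}{\sigma_n(x_0)}\right]
\le(1+10p)\Big(\frac{B\sqrt\Lambda}\lambda+\frac{Rt}\lambda\Big),
\]
which implies \eqref{eq:main} because $\sqrt{128}\le12$.
\end{proof}

\section{Proof of the Lower Bounds}
\label{app:lower}

\subsection{A selection rule that shifts a Gaussian}

\begin{lemma}
\label{lem:selection}
Let $Z_1,Z_2$ be independent standard Gaussians. For all $t_1,t_2\ge0$, there is
a randomized choice $\iota\in\{1,2\}$, depending measurably on
$(t_1,t_2,Z_1,Z_2)$, with the following property. If $J\ge2$ and
$t_1,t_2\le t_J:=(288\log J)^{-1/2}$, then the law of
$(\iota,Z_\iota-t_\iota)$ is within total variation distance $J^{-2}$ of
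$\mathrm{Unif}\{1,2\}\times\cN(0,1)$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:selection}]
Let $Z$ be standard Gaussian, with density $\varphi$. For $l\in\{1,2\}$, let
$L_l(z)=\exp(t_lz-t_l^2/2)$, and let $\bar L_l$ be $L_l$ clipped to $[3/4,5/4]$.
The function $\chi_l=\bar L_l-\EE\bar L_l(Z)$ takes values in $[-1/2,1/2]$.
Choose $\iota=1$ with probability $(1+\chi_1(Z_1)-\chi_2(Z_2))/2$, and $\iota=2$
otherwise. Integrating out the variable that was not chosen gives
\[
\PP(\iota=l,\ Z_l\in dz)=\tfrac12\big(1+\chi_l(z)\big)\varphi(z)\,dz.
\]
The target law corresponds to the density $\frac12L_l\varphi$. Since
$\EE L_l(Z)=1$,
\[
1+\chi_l-L_l=(\bar L_l-L_l)-\EE(\bar L_l-L_l)(Z).
\]
The total variation distance is thus at most $\max_l\EE|\bar L_l(Z)-L_l(Z)|$.

Suppose that $t_l\le t_J$, and note that $t_J\le1/4$. Clipping occurs only if
$|t_lZ|>\log(5/4)-1/32>1/6$. This has probability at most
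$2e^{-1/(72t_J^2)}=2J^{-4}$. Also $|\bar L_l-L_l|\le|L_l-1|$ and
$\EE(L_l(Z)-1)^2=e^{t_l^2}-1\le1/2$. The Cauchy--Schwarz inequality gives
$\EE|\bar L_l(Z)-L_l(Z)|\le J^{-2}$.
\end{proof}

\subsection{An undetectable adaptive design}

For an integer $J$, let $\cA=[J]\times\{1,2\}$ and $\cA_0=\cA\cup\{0\}$.

\begin{lemma}
\label{lem:engine}
There is a universal integer $J_0\ge2$ such that the following holds whenever
$J_0\le J\le\sqrt n$ and $\delta\le1/4$. Suppose that there are points
$x_\alpha^-,x_\alpha^+\in\cX$ for $\alpha\in\cA_0$, with $x_0^+=x_0$, and
functions $h$ and $(g_\alpha)_{\alpha\in\cA}$ in $\cH_k$, such that for all
$\alpha\in\cA$ and $\alpha'\in\cA_0$,
\begin{gather}
h(x_{\alpha'}^-)=0,\qquad h(x_{\alpha'}^+)=1,\qquad
g_\alpha(x_{\alpha'}^-)=g_\alpha(x_{\alpha'}^+)=\mathbf 1\{\alpha=\alpha'\},
\label{eq:L1}\\
\frac{R^2J}n\Big(\|h\|^2+\sum_{\alpha\in\cA}\|g_\alpha\|^2\Big)\le\frac{B^2}{32},
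\label{eq:L2}\\
\|D_\alpha-D_0\|\le\frac\lambda{\sqrt n},\qquad\text{where }
D_{\alpha'}:=k_{x_{\alpha'}^+}-k_{x_{\alpha'}^-}.
\label{eq:L3}
\end{gather}
Then conclusions (i) and (ii) of Theorem~\ref{thm:lower} hold with
\[
\underline\rho=\frac R{408\,\lambda}\sqrt{\frac J{\log J}}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:engine}]
\emph{Two mixtures of instances.} Put $\omega=R\sqrt{J/n}$ and
$\theta=t_J\omega/2$. Let $(u_\alpha)_{\alpha\in\cA}$ be i.i.d.\
$\cN(0,\omega^2)$, and define
\[
f_0=\sum_{\alpha\in\cA}u_\alpha g_\alpha,\qquad f_1=f_0-\theta h.
\]
Then $f_0(x_0)=0$ and $f_1(x_0)=-\theta$. By \eqref{eq:L2}, both functions have
expected squared norm at most $B^2/32$. Each therefore has norm at most $B$ with
probability at least $31/32$.

We define laws $\PP_0$ and $\PP_1$, under which the objective function is $f_0$
and $f_1$, respectively, and the noise is $\cN(0,R^2)$. Under both, draw
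$N\sim\mathrm{Bin}(n,1/2)$ and sample the first $N$ points independently from
\[
Q^-=\frac12\delta_{x_0^-}+\frac1{4J}\sum_{\alpha\in\cA}\delta_{x_\alpha^-}.
\]
Next choose $\iota\in\{1,2\}^J$ as described below, and write
$\alpha_j=(j,\iota_j)$. In each round $i>N$, draw $j_i$ uniformly from $[J]$ and
sample $x^+_{\alpha_{j_i}}$. Given $\iota$, these points are i.i.d.\ from
$Q_\iota^+=J^{-1}\sum_j\delta_{x^+_{\alpha_j}}$.

Let $\mathcal D$ consist of $N$, the first $N$ observations, and the indices
$(j_i)_{i>N}$. By \eqref{eq:L1}, the pair $(u,\mathcal D)$ has the same law under
$\PP_0$ and $\PP_1$. Let $N_\alpha$ be the number of visits to $x_\alpha^-$. Given
$\mathcal D$, the $u_\alpha$ are independent Gaussians, with means $m_\alpha$
computed from the first $N$ observations and variances
$\omega_\alpha^2=\omega^2/(1+N_\alpha J/n)$. Hence the variables
$Z_\alpha=(u_\alpha-m_\alpha)/\omega_\alpha$ are i.i.d.\ standard Gaussian given
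$\mathcal D$.

Under $\PP_0$, choose $\iota$ uniformly and independently of everything else.
Under $\PP_1$, choose each $\iota_j$ by the rule of Lemma~\ref{lem:selection},
applied to $Z_{(j,1)},Z_{(j,2)}$ with shifts $t_\alpha=\theta/\omega_\alpha$ and
independent randomization. For each fixed $u$, this choice is a randomized
function of the first $N$ observations. Given $u$, both laws are therefore online
instances, and they belong to $\cP_{\mathrm{on}}$ whenever the objective function
has norm at most $B$.

\emph{The posterior standard deviation.} Let $M_j$ be the number of rounds with
$j_i=j$. The counts $N_0$, $N_\alpha$, and $M_j$ are binomial with means $n/4$,
$n/(8J)$, and $n/(2J)$. Let $\cG$ be the $\mathcal D$-measurable event that each
count lies between half and twice its mean. Since $n\ge J^2$,
Lemma~\ref{lem:chernoff} gives
\[
\PP_0(\cG^c)\le\pi_J:=2(3J+1)e^{-J/64}.
\]
On $\cG$, apply \eqref{eq:variational} with $\Lambda=\lambda^2$ and the following
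weights: $1/N_0$ on each visit to $x_0^-$, $1/(JM_j)$ on each visit to
$x^+_{\alpha_j}$, $-1/(JN_{\alpha_j})$ on each visit to $x^-_{\alpha_j}$, and zero
elsewhere. The residual function is $D_0-J^{-1}\sum_jD_{\alpha_j}$, and the
squared weights sum to at most $(8+4+16)/n$. By \eqref{eq:L3},
\begin{equation}
\label{eq:small-sigma}
\sigma_n^2(x_0)\le29\lambda^2/n\qquad\text{on }\cG.
\end{equation}

\emph{The two laws of the data are close.} Given $\mathcal D$, the pairs
$(\iota_j,f(x^+_{\alpha_j}))$ are independent across $j$ under either law, where
$f$ is the corresponding objective function. Their second components are
\[
f_0(x^+_{\alpha_j})=m_{\alpha_j}+\omega_{\alpha_j}Z_{\alpha_j},\qquad
f_1(x^+_{\alpha_j})=m_{\alpha_j}+\omega_{\alpha_j}(Z_{\alpha_j}-t_{\alpha_j}).
\]
Under $\PP_0$, the pair $(\iota_j,Z_{\alpha_j})$ has conditional law
$\mathrm{Unif}\{1,2\}\times\cN(0,1)$. On $\cG$, we have
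$\omega_\alpha\ge\omega/2$ and hence $t_\alpha\le t_J$. By
Lemma~\ref{lem:selection}, the two conditional laws of all $J$ pairs are then
within total variation distance $1/J$. The full data are generated from
$\mathcal D$ and these pairs by the same Markov kernel under $\PP_0$ and $\PP_1$.
The two laws of the data are therefore within total variation distance
$1/J+\pi_J$.

\emph{Conclusion.} Honesty, applied conditionally on $u$, shows that
$\PP_0(0\in\CI)$ and $\PP_1(-\theta\in\CI)$ are both at least $3/4-1/32$.
Consequently,
\[
\PP_0\big(0\in\CI,\ -\theta\in\CI,\ \cG,\ \|f_0\|\le B\big)
\ge\frac12-\frac3{32}-\frac1J-2\pi_J\ge\frac13
\]
once $J\ge J_0$. On this event, \eqref{eq:small-sigma} gives
\[
\frac{\rad(\CI)}{\sigma_n(x_0)}\ge\frac{\theta/2}{6\lambda/\sqrt n}
=\frac{t_JR\sqrt J}{24\lambda}\ge\underline\rho .
\]
Thus the event
$\{\rad(\CI)\ge\underline\rho\,\sigma_n(x_0),\ \|f_0\|\le B\}$ has
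$\PP_0$-probability at least $1/3$. It has conditional probability at least $1/3$
for some value of $(u,\iota,N)$, and this value defines an instance in
$\cP_{\mathrm{two}}$. This proves (i).

For (ii), condition on a suitable value of $(u,\iota)$ only. The data then have
the law of an i.i.d.\ sample with design distribution $(Q^-+Q_\iota^+)/2$,
rearranged so that the draws from $Q^-$ come first. The rearrangement changes
neither $\sigma_n(x_0)$ nor the conditional law of an order-invariant interval.
The same inequality therefore holds for this i.i.d.\ instance.
\end{proof}

\subsection{Proofs of the lower-bound theorems}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For every $\Lambda$, we have $\log(1+n/\Lambda)\le\gamma_n(\Lambda)\le2n/\Lambda$.
The first bound gives $\Lambda_n\ge3$ when $n$ is large in terms of $B/R$. The
second gives $\gamma_n^\star\le(B/R)\sqrt{2n}$. Take $C=6J_0$ and
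\[
J=\Big\lfloor\frac{\gamma_n^\star}{6\log n}\Big\rfloor.
\]
Then $J_0\le J\le\sqrt n$ for $n\ge n_0(B/R)$.

Let $\phi(b)$ be the component of $k^\circ(\cdot,b)$ orthogonal to
$k^\circ(\cdot,b_0)$ in $\cH_{k^\circ}$. Suppose that every $\phi(b)$ lies within
distance $\ell$ of a fixed subspace of dimension at most $2J-1$. Then the feature
vectors $(a,k^\circ(\cdot,b))$ of $k$ lie within distance $\ell$ of a subspace of
dimension at most $2J+1$. Projecting onto it writes any kernel matrix $K_n$ as a
sum of two positive semidefinite matrices. The first has rank at most $2J+1$ and
trace at most $2n$, and the second has trace at most $n\ell^2$. By
Lemma~\ref{lem:matrix},
\[
\gamma_n^\star\le(2J+1)\log\Big(1+\frac{2n}{\Lambda_n}\Big)
+\frac{n\ell^2}{\Lambda_n}
\le3J\log n+\frac{n\ell^2}{\Lambda_n}
\le\frac{\gamma_n^\star}2+\frac{n\ell^2}{\Lambda_n}.
\]
Since $\Lambda_n=R^2\gamma_n^\star/B^2$, any such $\ell$ satisfies
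\begin{equation}
\label{eq:distance}
\ell^2\ge\frac{R^2(\gamma_n^\star)^2}{2nB^2}.
\end{equation}

By compactness, we may choose $(b_\alpha)_{\alpha\in\cA}$ to maximize the Gram
determinant of the $2J$ vectors $\phi(b_\alpha)$. The maximum is positive, since
otherwise $\ell=0$ would contradict \eqref{eq:distance}. Let $V_\alpha$ be the span
of the $\phi(b_{\alpha'})$ with $\alpha'\in\cA\setminus\{\alpha\}$, and let
$\ell_\alpha$ be the distance from $\phi(b_\alpha)$ to $V_\alpha$. The determinant
equals $\ell_\alpha^2$ times the Gram determinant of the other vectors. By
maximality, every $\phi(b)$ is within distance $\ell_\alpha$ of $V_\alpha$. Hence
each $\ell_\alpha$ satisfies \eqref{eq:distance}.

Let $g_\alpha$ be the component of $\phi(b_\alpha)$ orthogonal to $V_\alpha$,
divided by $\ell_\alpha^2$. It is orthogonal to $k^\circ(\cdot,b_0)$, so
$g_\alpha(b)=\ip{g_\alpha}{\phi(b)}$ for all $b$. Thus
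$g_\alpha(b_{\alpha'})=\mathbf 1\{\alpha=\alpha'\}$ for $\alpha'\in\cA_0$. As a
function of $(a,b)$, it has norm at most $1/\ell_\alpha$ in $\cH_k$.

Set $x_\alpha^-=(0,b_\alpha)$, $x_\alpha^+=(1,b_\alpha)$, and $h(a,b)=a$, so that
$\|h\|\le1$. Then \eqref{eq:L1} holds. Every $D_\alpha$ equals $h$, so
\eqref{eq:L3} holds. By \eqref{eq:distance}, the left side of \eqref{eq:L2} is at
most
\[
\frac{R^2J}n+\frac{4B^2J^2}{(\gamma_n^\star)^2}
\le\frac{R^2}{\sqrt n}+\frac{B^2}{9\log^2n}\le\frac{B^2}{32}
\]
for $n\ge n_0(B/R)$. Lemma~\ref{lem:engine} applies, and
$J/\log J\ge\gamma_n^\star/(12\log^2n)$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:standard}]
(a) Let $J=\lfloor(d-1)/2\rfloor$, and index $2J$ of the basis vectors
$e_2,\ldots,e_d$ by $\cA$. Take
\[
x_0^-=0,\quad x_\alpha^-=e_\alpha/2,\quad x_\alpha^+=x_\alpha^-+e_1/2,\quad
h(x)=2e_1^\top x,\quad g_\alpha(x)=2e_\alpha^\top x.
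\]
Then \eqref{eq:L1} holds and all the $D_\alpha$ coincide. The left side of
\eqref{eq:L2} is $4J(2J+1)R^2/n\le2d^2R^2/n\le B^2/32$. For $d\ge2J_0+1$, the
claim follows from Lemma~\ref{lem:engine}.

(b) Constants in this part may depend on everything except $n$. Choose
$0<\beta<\min\{1,\nu-1\}$ so that $E:=2+\nu/\beta+2\nu/(d-1)$ satisfies
$\vartheta<1/(2E)$. For positive constants $A,c_1,c_2,c_3$, to be fixed in this
order, put
\[
J=\lfloor c_3n^{1/E}\rfloor,\qquad \Delta=A\sqrt{J/n},\qquad
r=c_1J^{-1/(2\beta)},\qquad \varrho=c_2\,rJ^{-1/(d-1)}.
\]
Let $c_2$ be small enough in terms of $d$. A grid in the hyperplane through $x_0$
orthogonal to $e_d$ then contains $2J+1$ points $x_\alpha^+$, including
$x_0^+=x_0$, that are $\varrho$-separated and lie within distance $r$ of $x_0$.
Let $x_\alpha^-=x_\alpha^+-\Delta e_d$. All these points lie in $\cX$ for large
$n$. Fix a smooth function $\Psi$ that equals one on the ball of radius $1/4$ and
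vanishes outside the ball of radius $1/2$. Define
\[
h(x)=1+\frac{e_d^\top(x-x_0)}\Delta,\qquad
g_\alpha(x)=\Psi\Big(\frac{x-x_\alpha^+}\varrho\Big).
\]
By Lemma~\ref{lem:matern}, a smooth cutoff, and Sobolev scaling, we have
$\|h\|^2\le C'\Delta^{-2}$ and $\|g_\alpha\|^2\le C'\varrho^{-2\nu}$ whenever
$\Delta,\varrho\le1$. Here $C'$ depends only on the kernel. Fix $A$ so large that
$(R^2J/n)\|h\|^2\le B^2/64$.

Since $|e^{\mathrm iz}-1|\le\min\{|z|,2|z|^\beta\}$ for real $z$,
\[
\|D_\alpha-D_0\|^2
=\int|e^{\mathrm i\Delta\xi_d}-1|^2\,
|e^{\mathrm i\xi^\top(x_\alpha^+-x_0)}-1|^2F(\xi)\,d\xi
\le4\Delta^2r^{2\beta}\int\|\xi\|^{2+2\beta}F(\xi)\,d\xi.
\]
The last integral is finite because $1+\beta<\nu$, and
$\Delta^2r^{2\beta}=A^2c_1^{2\beta}/n$. Hence \eqref{eq:L3} holds when $c_1$ is
small enough.

Next, $J^2\varrho^{-2\nu}=(c_1c_2)^{-2\nu}J^E\le(c_1c_2)^{-2\nu}c_3^En$. For small
$c_3$, this gives $(R^2J/n)\sum_\alpha\|g_\alpha\|^2\le B^2/64$, so \eqref{eq:L2}
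holds. It also gives $\Delta^2=O(\varrho^{2\nu}/J)=o(\varrho^2)$. Thus
$\Delta\le\varrho/4$ for large $n$, which yields \eqref{eq:L1}. Since $E>2$, we
have $J_0\le J\le\sqrt n$ for large $n$. Lemma~\ref{lem:engine} now gives a width
of order $n^{1/(2E)}/\sqrt{\log n}$, which eventually exceeds $n^\vartheta$.
\end{proof}

\section{Proof of the Characterization}
\label{app:characterization}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
The bound on $\rho_n^{\mathrm{hon}}(\cP_{\mathrm{ex}})$ is
Theorem~\ref{thm:upper} with $\bar k=2$ and $p=1/8$. The interval in
\eqref{eq:tuned} is honest and order-invariant, which gives the upper bound for
the other four quantities. Their lower bounds follow from
Theorem~\ref{thm:lower} by taking expectations and using
$\cP_{\mathrm{two}}\subseteq\cP_{\mathrm{on}}$.

For the Sobolev kernel, we use two estimates from Appendix~C.4 of
\citet{hu2026tight}. First, for all $n$ and $\Lambda$,
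\[
\gamma_n(\Lambda)\le\log(1+n/\Lambda)+C_s\big\{(n/\Lambda)^{1/(2s)}+1\big\}.
\]
Second, the kernel matrix of $k^\circ$ on $n$ equally spaced points of the circle
has $n-1$ eigenvalues, indexed by $l\in[n-1]$, that are at least
$n/(2\zeta(2s)l^{2s})$. Each eigenvalue that is at least $\Lambda$ contributes at
least $\log2$ to $\gamma_n(\Lambda)$. At $\Lambda=n^{1/(2s+1)}$, the two estimates
give $\gamma_n(\Lambda)\asymp\Lambda$. By monotonicity, $\gamma_n^\star$ lies
between $\gamma_n(\Lambda)$ and $B^2\Lambda/R^2$ for every $\Lambda$. Hence
$\gamma_n^\star\asymp n^{1/(2s+1)}$.
\end{proof}

\end{document}
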